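\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}

\title{Capacity of Colliding Manakov Solitons in the Adiabatic Model: Polarisation Sets the Pre-log}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The amplitude of a noisy optical soliton is described by a noncentral chi-law with $2n$ degrees of freedom, where $n=2$ for one polarisation and $n=3$ for two. The memoryless channel built on this law supports about $\frac12\log\rho$ nat per soliton at high signal-to-noise ratio (SNR) $\rho$, for every $n$. At high SNR, however, timing jitter spans a number of slots of order $\sqrt\rho$, so the solitons collide and change order. We study amplitude- and polarisation-modulated trains in which every soliton obeys the adiabatic noise equations and every crossing obeys Manakov's collision law. Radiation, carrier phases and collision-induced position shifts are left out. For this model, with the link and the symbol rate fixed, we prove that the capacity is $(n-2)\log\rho+O(\log\log\rho)$ nat per slot. Two polarisations therefore give twice the pre-log of the memoryless amplitude channel, and all of it comes from polarisation. The lower bound rests on a description of the collisions in a train of equal amplitudes and nearly aligned polarisations. Their combined effect is that of an integrable Heisenberg spin chain, run for a time that has an explicit nonzero limit as the SNR grows.
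\end{abstract}

\section{Introduction}

Solitons are attractive for fibre communication because Kerr nonlinearity holds them together instead of distorting them. It is natural to hope that the information they carry keeps growing with power. Shevchenko \emph{et al.} \cite{sh18} examined this for the nonlinear Schr\"odinger equation (NSE) and for its dual-polarisation version, the Manakov equation (ME) \cite{m74}. Adiabatic perturbation theory gives a noncentral chi-law for the square root of the received amplitude \cite{dpy06}, with $2n=4$ degrees of freedom for the NSE and $2n=6$ for the ME. Treating the slots as independent, they obtained the rate $\frac12\log\rho+O(1)$ for every $n$. They kept the polarisation fixed, and named soliton interaction, memory and capacity upper bounds as open problems.

These problems cannot be separated from the high-SNR limit. The Gordon--Haus timing jitter \cite{gh86} grows like $\sqrt\rho$, so at a fixed symbol rate a soliton eventually crosses many others. For the NSE, the main consequence is that the receiver loses the order of the symbols. Meron, Feder and Shtaif \cite{mfs12} bounded this loss by the entropy of a permutation, and reordering also enters the low-noise analysis of Kazakopoulos and Moustakas \cite{km25}. Other rates for scalar solitons can be found in \cite{yk14,ch20}. For the ME there is a second consequence: each collision changes the polarisations of both solitons \cite{m74,cz14}, which is known as a source of depolarisation \cite{mgh95}. A received polarisation is thus the output of a random network of collisions whose depth grows without bound, and the receiver does not see that network. We know of no capacity result for such a channel.

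The first contribution of this paper is the exact pre-log of this channel. We work in the adiabatic model with instantaneous collisions, specified in Sec.~\ref{s:model}, and prove that for a fixed link and symbol rate
\begin{equation}\label{e:headline}
\Cp=(n-2)\log\rho+O(\log\log\rho).
\end{equation}
The pre-log depends on the number of polarisations and equals $1$ for the ME. A receiver that ignores polarisation has pre-log $0$.

The second contribution explains how polarisation survives. When two solitons with almost equal eigenvalues cross, they almost exchange polarisations. The \emph{ordered} polarisation sequence therefore moves by only about $\rho^{-1/2}$ per collision. These small moves add up to an effect of order one. For equal launch amplitudes and nearly aligned polarisations, we show that this effect is a flow of an integrable spin chain, up to an error of the size of the amplifier noise times logarithmic factors. The hidden network enters only through one slowly varying complex number per soliton, which costs the receiver $O(1)$ nat.

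The chain is that of Ishimori \cite{i82}. Its commuting flows appear in the geometry of discrete curves \cite{ds95}, and it is known to arise from regular, noiseless circuits of Yang--Baxter maps \cite{kip20}. Here the circuit is irregular and is created by the noise. Following crossing particles by rank goes back to Harris \cite{h65}. Our upper bound uses reference output laws, as in \cite{lm03}, and the idea of \cite{kyk15} that volume-preserving dynamics cannot remove the entropy added by noise.

\section{Continuous-time Channel Model}

\subsection{The Propagation Equation}

In the dimensionless units of \cite{sh18}, a field with $M$ components in a fibre with anomalous dispersion and ideal distributed amplification satisfies
\begin{equation}\label{e:me}
\ii\boldsymbol q_z+\tfrac12\boldsymbol q_{tt}+|\boldsymbol q|^2\boldsymbol q=\boldsymbol n(z,t),\qquad 0\le z\le Z .
\end{equation}
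The components of $\boldsymbol n$ are independent circular white Gaussian noises of intensity $D$. We put $\sigma_N^2=DZ/2$ and $n=M+1$. The NSE has $M=1$ and the ME has $M=2$.

\subsection{Solitons and Their Collisions}

A soliton of the noiseless equation has the form $p\,A\,\mathrm{sech}(A(t-T))e^{\ii\Omega t+\ii\phi}$, with $dT/dz=\Omega$ and a unit vector $p\in\mathbb C^M$. Its polarisation is the projector $\Pi=pp^\dagger$, a point of $\mathbb{CP}^{M-1}$. We give this space the metric $\arccos|p^\dagger p'|$. We call $\lambda=\Omega+\ii A$ the eigenvalue.

Suppose that a soliton $L$ overtakes a soliton $R$ from the left, that is, from smaller $t$. The eigenvalues pass through each other unchanged. By Manakov's law \cite{m74,cz14}, the polarisations found afterwards in the left and right \emph{positions} are
\begin{equation}\label{e:coll}
p_L'\propto\Pi_Lp_R-\bar h_Lp_R,\qquad p_R'\propto\Pi_Rp_L+h_Rp_L,\qquad
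h_{L}=\frac{\lambda_L-\lambda_R}{2\ii A_{L}},\quad h_{R}=\frac{\lambda_L-\lambda_R}{2\ii A_{R}} .
\end{equation}
Thus $p_R'$ belongs to the soliton with eigenvalue $\lambda_L$.

Between collisions, the noise is projected on the soliton modes, as in \cite{gh86,dpy06}. This gives uncorrelated increments with variance rates $DA$ for $A$, $DA/3$ for $\Omega$, and $D/(4A)$ for each real direction of $\Pi$. The amplitude also acquires the drift $nD/2$.

\section{Discrete-time Channel Model}\label{s:model}

\subsection{Amplitude- and Polarisation-modulated Solitons}

From now on, distance is measured in units of $Z$, amplitude and frequency in units of $\sigma_N^2$, and time in units of $\sigma_N^2Z$. A slot of duration $T_s$ then has length $1/\Gamma$, where
\[
\Gamma\triangleq\sigma_N^2Z/T_s .
\]
Soliton $j$ has eigenvalue $\lambda_j=\omega_j+\ii a_j$ and position $t_j$. For $0\le z\le1$,
\begin{equation}\label{e:sde}
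da_j=n\,dz+\sqrt{2a_j}\,dB_j,\qquad d\omega_j=\sqrt{2a_j/3}\,dB_j',\qquad dt_j=\omega_j\,dz .
\end{equation}
Its polarisation diffuses with generator $\Delta/(4a_j)$, where $\Delta$ is the Laplacian of $\mathbb{CP}^{M-1}$. All driving Brownian motions are independent. Whenever two positions coincide, \eqref{e:coll} is applied. The first equation in \eqref{e:sde} gives $\sqrt{a_j(1)}$ exactly the noncentral chi-law of \cite{sh18}.

The model is well defined. The amplitudes stay positive because $n\ge2$. Given the amplitudes, the differences $t_j-t_k$ are $C^1$ Gaussian processes that are nondegenerate for $z>0$. By Bulinskaya's lemma and its vector form \cite{aw09}, almost surely their zeros are simple and finite in number, and no two collisions are simultaneous.

A codeword has $K$ slots. Slot $j$ is either empty or holds a soliton with $t_j(0)=j/\Gamma$, $\omega_j(0)=0$, any amplitude $a_j(0)\ge1$ and any polarisation. The lower limit on the amplitude plays the role of the cutoff in \cite{sh18}. Every codeword satisfies $\sum_ja_j(0)\le K\rho$, so $\rho$ is the effective SNR of that paper. The receiver observes the unlabelled set
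\[
\Y=\{(a_j,\omega_j,t_j,\Pi_j)\text{ at }z=1\}.
\]
We write $\Y_0$ for this set with the polarisations deleted. The capacity $\Cp(\rho,\Gamma)$ is the supremum of the rates, in nat per slot, that are achievable with vanishing error probability as $K\to\infty$.

\subsection{Scope of the Model}

Our theorems concern the model just defined, not the partial differential equation \eqref{e:me}. Carrier phases are neither modulated nor measured. We omit the duration of collisions, the position shifts they cause, and the direct action of noise on position. These become small as the solitons become narrow compared with a slot.

Radiation is also omitted, as in \cite{sh18}. This is a real restriction, because radiation can scatter polarisation. A heuristic estimate, not used below, puts the variance of that effect at $\sigma_N^4Z=\Gamma AT_s/\rho$ up to logarithms, against $1/\rho$ for the noise we keep. It would therefore matter if the power on a fixed physical link were raised indefinitely. For this reason our capacity bounds are uniform in $\Gamma$. They also cover limits in which $AT_s$ and $1/\Gamma$ grow like powers of $\log\rho$, where this estimate can be kept small and collisions are still frequent.

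\section{Main Results}

Logarithms are natural. The letters $c,C$ and the $O(\cdot)$ notation involve positive constants that depend only on $n$, unless stated otherwise. The first two lemmas bound the information in the two parts of the output. In both, $U$ is the message of an arbitrary code and $\rho\ge2$.

\begin{lemma}\label{l:scalar}
$I(U;\Y_0)\le K\left[\log(2+\Gamma^{-1}\log\rho)+C\right]+C\sqrt\rho$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{a:scalar}.\end{IEEEproof}

\begin{lemma}\label{l:pol}
$I(U;\Y\,|\,\Y_0)\le K\left[(n-2)\log\rho+C\right]$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{a:pol}.\end{IEEEproof}

For the lower bound let $n\ge3$. We describe a polarisation by $w\in\mathbb C^{n-2}$, where $p\propto(1,w)$, and define
\[
f(v,w)\triangleq\frac{1+|w|^2}{1+w^\dagger v}\,(v-w).
\]
For sequences $w=(w_k)_{k\in\mathbb Z}$ and $\xi=(\xi_k)_{k\in\mathbb Z}$ with $\xi_k\in\mathbb C$, put
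\begin{equation}\label{e:X}
[X_\xi(w)]_k\triangleq\xi_{k-1}f(w_{k-1},w_k)-\bar\xi_kf(w_{k+1},w_k).
\end{equation}
A number $\theta\in\mathbb C$ is identified with a constant sequence, and $\Phi_\theta$ denotes the time-one flow of $X_\theta$. This is the spin chain. Given $L\ge1$, we use the weighted norms
\[
\|w\|_m^2\triangleq\sum_ke^{-|k-m|/L}|w_k|^2,\qquad m\in\mathbb Z .
\]

\begin{lemma}\label{l:flow}
There is $c_0>0$ with the following property. Let $L\ge1$, $|\theta|,|\theta'|\le2L$ and $\|w\|_\infty,\|w'\|_\infty\le c_0/L$. Then the flows below exist, and for every $m$
\[
\Phi_\theta\Phi_{\theta'}w=\Phi_{\theta+\theta'}w,\qquad\|\Phi_\theta w\|_\infty\le C\sqrt L\,\|w\|_\infty,
\]
\[
C^{-1}\|w-w'\|_m\le\|\Phi_\theta w-\Phi_\theta w'\|_m\le C\|w-w'\|_m .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{a:flow}.\end{IEEEproof}

Assume now that $\rho$ is large and $\Gamma\le\rho^{1/20}$, and set
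\[
K_0=\lfloor\rho^{3/4}\rfloor,\quad\Lambda=\log\rho,\quad\eps=\Lambda/\sqrt\rho,\quad J=\lceil(1+\Gamma)\rho\eps\rceil,\quad\ell=(1+\Gamma)\Lambda^{12}.
\]
Note that $\ell^7\eps\to0$ as $\rho\to\infty$. A \emph{packet} is a train of $K_0$ solitons in consecutive slots, all launched with amplitude $\rho$. Let $\lambda_{(m)}(z)$ and $w_m(z)$ be the eigenvalue and polarisation of the soliton that is $m$th from the left at distance $z$. To define $w_m$ for all polarisations, we extend the coordinate from $\{|w|\le1\}$ to a fixed smooth function on $\mathbb{CP}^{M-1}$.

A collision between ranks $m$ and $m+1$ is said to occur on \emph{bond} $m$. Its strength, computed just before it, is
\[
h=\frac{\lambda_{(m)}-\lambda_{(m+1)}}{2\ii\rho}.
\]
Let $\theta_m(z)$ be the sum of the strengths on bond $m$ up to distance $z$. Let $\beta_m(z)$ and $\nu_m(z)$ be the total changes of $\lambda_{(m)}$ and $w_m$ accumulated between collisions. The variables $w_m,\nu_m,\theta_m$ are zero for ranks and bonds that do not exist. Since a collision swaps two eigenvalues,
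\begin{equation}\label{e:balance}
\lambda_{(m)}=\ii\rho+\beta_m+2\ii\rho\,(\theta_{m-1}-\theta_m),\qquad1\le m\le K_0 .
\end{equation}
This identity is the key to the lower bound. However many collisions occur, it forces neighbouring bonds to accumulate almost the same strength.

\begin{lemma}\label{l:good}
For any launch polarisations, with probability at least $1-1/\rho$, a packet satisfies for all $m$ and $z$
\begin{equation}\label{e:good}
|\lambda_{(m)}-\ii\rho|\le\rho\eps,\qquad|\nu_m|\le\eps,\qquad|\theta_m-\theta_{m-1}|\le\eps,\qquad\sum_{\text{collisions on }m}|h|\le\ell .
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{a:good}.\end{IEEEproof}

The next lemma is deterministic. It makes no assumption on the order or timing of the collisions beyond the stated bounds.

\begin{lemma}\label{l:track}
There is $c_1>0$ with the following property. Suppose that \eqref{e:good} holds, that $|\theta_m(z)|\le L$ for all $m,z$, where $1\le L\le\ell$, and that $\|w(0)\|_\infty\le c_1L^{-3/2}$. Then $\|w(1)\|_\infty\le c_0/L$, and for every $m$
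\begin{equation}\label{e:track}
\|\Phi_{-\theta_m(1)}w(1)-w(0)\|_m+\|w(1)-\Phi_{\theta_m(1)}w(0)\|_m\le C\ell^4\eps .
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{a:track}.\end{IEEEproof}

We can now prove the capacity result.

\begin{theorem}\label{t:cap}
Let $n\ge2$. For the channel of Sec.~\ref{s:model}, all $\rho\ge\rho_0(n)$ and all $0<\Gamma\le\rho^{1/20}$,
\begin{align}
\Cp(\rho,\Gamma)&\le(n-2)\log\rho+\log(2+\Gamma^{-1}\log\rho)+C,\label{e:upper}\\
\Cp(\rho,\Gamma)&\ge(n-2)\left[\log\rho-14\log(1+\Gamma)\right]-C\log\log\rho.\label{e:lower}
\end{align}
In particular, \eqref{e:headline} holds as $\rho\to\infty$ if $\Gamma$ is fixed, or more generally if $|\log\Gamma|=O(\log\log\rho)$.
\end{theorem}

\begin{IEEEproof}
Fano's inequality and Lemmas~\ref{l:scalar} and~\ref{l:pol} give \eqref{e:upper}. The bound \eqref{e:lower} is trivial for $n=2$, so let $n\ge3$.

\emph{Constellation.} Let $\mathcal A$ consist of the points of the lattice $\ell^5\eps\,\mathbb Z[\ii]^{n-2}$ with norm at most $\ell^{-2}$. Then
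\begin{equation}\label{e:size}
\log|\mathcal A|\ge2(n-2)\log\frac1{\ell^7\eps}-C\ge(n-2)\left[\log\rho-14\log(1+\Gamma)\right]-C\log\log\rho .
\end{equation}

\emph{One packet.} Launch a packet with polarisations in $\mathcal A$ and suppose that \eqref{e:good} holds. Lemma~\ref{l:track} applies with $L=\ell$. The receiver tries every sequence $\hat\theta_1,\dots,\hat\theta_{K_0}$ in $\eps\mathbb Z[\ii]$ with $|\hat\theta_m|\le2\ell$ and $|\hat\theta_m-\hat\theta_{m-1}|\le3\eps$, where $\hat\theta_0=0$. For each one it computes $[\Phi_{-\hat\theta_m}w(1)]_m$ for all $m$ and rounds to $\mathcal A$. This gives a list of at most $49^{K_0}$ words.

By \eqref{e:good}, one of the sequences tried is the rounding of $(\theta_m(1))_m$. For that sequence, Lemma~\ref{l:flow} and \eqref{e:track} show that every estimate is within $C\ell^4\eps$ of $w_m(0)$. This is less than half the lattice spacing, so the list contains the transmitted word.

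\emph{Many packets.} Use $N$ consecutive windows, each holding one packet with $J+1$ empty slots on either side. Draw all symbols of all codewords independently and uniformly from $\mathcal A$. Call a packet good if it satisfies \eqref{e:good} when propagated alone with its own Brownian motions. A soliton of a good packet moves by at most $J$ slots, so it stays in its window.

Say that a bad packet spoils its own window and every window that its solitons enter. In an unspoilt window the packet is good and evolves as if alone. A bad packet with largest displacement $d_*$ spoils at most $3+2\Gamma d_*/K_0$ windows, and $\E d_*^2\le CK_0\rho$. By Lemma~\ref{l:good} and the Cauchy--Schwarz inequality, a packet spoils on average at most $3/\rho+C\Gamma K_0^{-1/2}\le\rho^{-1/4}$ windows. The bounds for different packets are independent and identically distributed. Hence, with probability tending to one as $N\to\infty$, the spoilt fraction is at most $\eta=2\rho^{-1/4}$.

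The receiver forms a list in each window, leaving it empty if the procedure is undefined there. It looks for a codeword that lies in the list in at least $(1-\eta)N$ windows. The transmitted codeword passes with probability tending to one. Any other codeword passes with probability at most $2^N(49/|\mathcal A|)^{(1-\eta)K_0N}$. Every rate below
\[
\frac{(1-\eta)K_0\log(|\mathcal A|/49)-\log2}{K_0+2J+2}
\]
is therefore achievable. Since $J/K_0=O(\rho^{-1/6})$, \eqref{e:size} gives \eqref{e:lower}.
\end{IEEEproof}

The decoder does not need the typical value of $\theta_m$, but that value can be computed.

\begin{lemma}\label{l:theta}
Fix $\Gamma$. For large $\rho$, with probability at least $1-2/\rho$, a packet satisfies \eqref{e:good} and $|\theta_m(z)|\le C(1+\Gamma)$ for all $m,z$, and
\begin{equation}\label{e:theta}
|\theta_m(1)+\ii\Gamma/6|\le\rho^{-1/9}\qquad\text{for }\rho^{2/3}\le m\le K_0-\rho^{2/3}.
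\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{a:theta}.\end{IEEEproof}

\begin{theorem}\label{t:chain}
Fix $n\ge3$ and $\Gamma>0$. There is $\delta>0$, independent of $\rho$, such that the following holds for large $\rho$. If a packet is launched with $\|w(0)\|_\infty\le\delta$, then with probability at least $1-2/\rho$
\[
\left|w_m(1)-[\Phi_{\theta_m(1)}w(0)]_m\right|\le\rho^{-1/2}(\log\rho)^{50}\qquad\text{for all }m,
\]
and
\[
\left|w_m(1)-[\Phi_{-\ii\Gamma/6}\,w(0)]_m\right|\le C\rho^{-1/9}\qquad\text{for }\rho^{2/3}\le m\le K_0-\rho^{2/3}.
\]
\end{theorem}
\begin{IEEEproof}
On the event of Lemma~\ref{l:theta}, apply Lemma~\ref{l:track} with $L=C(1+\Gamma)$ and $\delta=c_1L^{-3/2}$. Since $\ell^4\eps=(1+\Gamma)^4\Lambda^{49}/\sqrt\rho$, the first bound follows. The second follows from \eqref{e:theta} and the composition rule in Lemma~\ref{l:flow}.
\end{IEEEproof}

\begin{example}
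For the ME, Theorem~\ref{t:cap} gives $\Cp=\log\rho+O(\log\log\rho)$ at fixed $\Gamma$. Let $\boldsymbol s_m$ be the unit Stokes vector of $\Pi_m$. By \eqref{e:proj} below, the flow $\tau\mapsto\Phi_{-\ii\tau}$ is Ishimori's chain
\[
\frac{d\boldsymbol s_m}{d\tau}=-2\,\boldsymbol s_m\times\left(\frac{\boldsymbol s_{m-1}}{1+\boldsymbol s_{m-1}\cdot\boldsymbol s_m}+\frac{\boldsymbol s_{m+1}}{1+\boldsymbol s_m\cdot\boldsymbol s_{m+1}}\right).
\]
In the setting of Theorem~\ref{t:chain}, the channel does not tend to the identity at infinite SNR. It runs this chain for the time $\tau=\Gamma/6=DZ^2/(12T_s)$.
\end{example}

\begin{example}
To keep each soliton in its slot, the symbol rate must fall with power as $\Gamma=O(\rho^{-1/2})$. This is the Gordon--Haus limit. In our model, polarisation modulation allows it to rise. With $\Gamma=\rho^{1/20}$ and $n=3$, \eqref{e:lower} still gives $(0.3-o(1))\log\rho$ nat per slot, so the rate per unit time grows at least like $\rho^{1/20}\log\rho$. We have not optimised this exponent.
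\end{example}

\section{Conclusions}

We determined the high-SNR capacity of the adiabatic soliton channel with timing jitter and Manakov collisions, up to $O(\log\log\rho)$. The pre-log is $n-2$, the complex dimension of the space of polarisation states. Reordering removes the pre-log of amplitude modulation. Polarisation keeps its full pre-log, because collisions between nearly equal solitons preserve the order of the polarisations and combine into an invertible flow.

The results are asymptotic, and the constants are not meant for practical SNRs. Three questions remain open: the effect of radiation in \eqref{e:me}, the coefficient of $\log\log\rho$, and the capacity when the slots shrink to a few soliton widths.

\appendices

\section{Proof of Lemma~\ref{l:scalar}}\label{a:scalar}

For integers $r\ge1$ and $l\ge0$, let the cell $(r,l)$ consist of the launch values with $r\le\sqrt a<r+1$ and $lr\le t<(l+1)r$. Let $\mathcal N$ record the number of solitons launched in each cell. Then
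\[
I(U;\Y_0)\le H(\mathcal N)+I(U;\Y_0|\mathcal N).
\]

Consider a soliton launched in the cell $(r,l)$. Let $P$ be the law of its output $(\sqrt a,\omega,t)$. Let $Q$ be the Gaussian law with mean $(r,0,lr)$ and covariance $\mathrm{diag}(1,r^2,r^2)$. The variable $\sqrt{a(1)}$ is distributed as the norm of a standard Gaussian vector in $\mathbb C^n$ shifted by a vector of length $\sqrt{a(0)}$. Its density and its mean square distance from $r$ are therefore at most $C$. Also, \eqref{e:sde} gives $\E\,\omega(1)^2+\E(t(1)-lr)^2\le Cr^2$. Hence $\E[-\log Q]\le2\log r+C$.

The density bound shows that $\sqrt{a(1)}$ has differential entropy at least $-C$. Given the amplitude path, $(\omega(1),t(1))$ is Gaussian with covariance
\[
\frac23\int_0^1a(z)\,(1,1-z)^{\mathsf T}(1,1-z)\,dz ,
\]
so its entropy is at least $\log\min_za-C$. For $n\ge2$ the process $1/a$ is a supermartingale, so $\mathbb P[\min a\le a(0)e^{-s}]\le e^{-s}$. This gives $\E\log\min a\ge2\log r-1$. Therefore $D(P\|Q)\le C$.

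Given $\mathcal N$, list the solitons cell by cell. Their outputs are independent given $U$, they determine $\Y_0$, and the product of their reference laws $Q$ depends only on $\mathcal N$. Thus $I(U;\Y_0|\mathcal N)\le CK$.

A nonnegative integer variable of mean $\mu$ has entropy at most $2x+\mu\log(1/x)$ for any $0<x\le\frac12$, by comparison with a geometric law. For the cell $(r,l)$ take $x=x_0e^{-r^2/\rho}$, where $x_0=(2+\Gamma^{-1}\log\rho)^{-1}$. For each $r$, at most $K/(\Gamma r)+1$ cells can be occupied. The means satisfy $\sum\mu\le K$ and $\sum\mu r^2\le K\rho$. Hence
\[
H(\mathcal N)\le2x_0\sum_{r\ge1}e^{-r^2/\rho}\Big(\frac K{\Gamma r}+1\Big)+K\log\frac1{x_0}+K\le K\Big(\log\frac1{x_0}+C\Big)+C\sqrt\rho .
\]

\section{Proof of Lemma~\ref{l:pol}}\label{a:pol}

There is nothing to prove for $n=2$, so let $n\ge3$. We first check that a collision preserves the uniform measure on pairs of polarisations. Let $\kappa=p_L^\dagger p_R$ and $G=|\kappa|^2+|\lambda_L-\lambda_R|^2/(4a_La_R)$. The two vectors in \eqref{e:coll} have squared norms $Ga_R/a_L$ and $Ga_L/a_R$, and inner product $\bar\kappa G$. So $|\kappa|$ is preserved. The collision also commutes with the unitary group, which acts transitively on pairs with a given $|\kappa|$. The image of the uniform measure is thus unitarily invariant with the same law of $|\kappa|$, and so equals the uniform measure.

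Condition on $U$ and on all the paths \eqref{e:sde}. This fixes the collision times. Let $\varphi$ be the joint density of the polarisations at distance $z>0$ with respect to the uniform probability measure, and let $F(z)=\int\varphi\log\varphi$. By convexity of relative entropy, $I(U;\Y|\Y_0)\le\E F(1)$. By data processing, $F$ does not increase at a collision. Between collisions,
\[
F'=-\sum_j\frac{\mathcal I_j}{4a_j},\qquad\mathcal I_j=\int\frac{|\nabla_j\varphi|^2}\varphi .
\]

The space $\mathbb{CP}^{M-1}$ is compact of real dimension $2(n-2)$, so its heat kernel at time $s$ is at most $C(1+1/s)^{n-2}$. By \cite[Theorem~2.2.3]{d89}, every density $\psi$ on it satisfies, for all $s>0$,
\[
\int\psi\log\psi\le s\int\frac{|\nabla\psi|^2}\psi+(n-2)\log(1+1/s)+C .
\]
Relative entropy with respect to a product measure is at most the sum of the relative entropies of each coordinate conditioned on the others \cite[Proposition~5.6]{l01}. Apply the last inequality to coordinate $j$ with $s=z/(4a_j(z))$. Between collisions we obtain
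\[
(zF)'\le\sum_j\left[(n-2)\log(1+4a_j(z)/z)+C\right].
\]
Before the first collision $F$ grows at most logarithmically as $z\to0$, so $zF(z)\to0$. Integrate over $[0,1]$ and use Jensen's inequality with $\E\sum_ja_j(z)\le K(\rho+n)$. This proves the lemma.

\section{Proof of Lemma~\ref{l:flow}}\label{a:flow}

\emph{Commutation.} In terms of unit vectors, $X_\theta$ moves $p_k$, modulo multiples of $p_k$, with velocity
\[
\theta\,\frac{p_{k-1}}{p_k^\dagger p_{k-1}}-\bar\theta\,\frac{p_{k+1}}{p_k^\dagger p_{k+1}} .
\]
Write $X_\theta=\theta\partial+\bar\theta\bar\partial$ as a derivation, and put $E_k=p_kp_{k+1}^\dagger/(p_{k+1}^\dagger p_k)$. Then
\begin{equation}\label{e:proj}
\partial\Pi_k=E_{k-1}-E_k,\qquad\bar\partial\Pi_k=E_{k-1}^\dagger-E_k^\dagger .
\end{equation}
The matrix $E_k$ is unchanged when its two vectors are rescaled. To differentiate it we may therefore use $\bar\partial p_k=-p_{k+1}/(p_k^\dagger p_{k+1})$ and $\bar\partial p_{k+1}^\dagger=p_k^\dagger/(p_k^\dagger p_{k+1})$. The denominator has derivative zero, and
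\[
\bar\partial E_k=\frac{\Pi_k-\Pi_{k+1}}{|p_k^\dagger p_{k+1}|^2}.
\]
This is Hermitian, so it equals $\partial E_k^\dagger$. By \eqref{e:proj}, $\partial$ and $\bar\partial$ commute, and hence so do all the fields $X_\theta$.

\emph{Estimates.} On $|v|,|w|\le r\le\frac12$, the function $f(v,w)-(v-w)$ is $Cr^2$-Lipschitz. Let $X^0_\theta$ be the linear part of $X_\theta$, and let $g_k=e^{-|k-m|/L}$. Then
\[
\Big|\mathrm{Re}\sum_kg_ku_k^\dagger[X^0_\theta u]_k\Big|=\Big|\mathrm{Re}\,\theta\sum_k(g_k-g_{k-1})u_k^\dagger u_{k-1}\Big|\le\frac{C|\theta|}L\|u\|_m^2 .
\]
Suppose that two solutions stay in the ball $\|w\|_\infty\le\frac12L^{-1/2}$. The logarithm of their distance in $\|\cdot\|_m$ then changes at rate at most $C|\theta|/L$. Along any succession of flows with total $|\theta|$ at most $8L$, the distance changes by a bounded factor.

Comparing with the zero solution, and using $|w_m|\le\|w\|_m\le C\sqrt L\|w\|_\infty$, gives the bound on the supremum norm. For small $c_0$ this bound keeps the solutions strictly inside the ball. All these flows therefore exist. Since the fields commute and $X_\theta$ is additive in $\theta$, the composition rule follows.

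\section{Proof of Lemma~\ref{l:good}}\label{a:good}

Call an event \emph{overwhelming} if it fails with probability at most $Ce^{-c\Lambda^2}$. An intersection of polynomially many such events is overwhelming.

\emph{Step 1: the first three bounds.} Stop all processes when some amplitude leaves $[\rho/2,2\rho]$. The stopped $\lambda_j$ and $\beta_m$ have drift $O(1)$ and quadratic variation $O(\rho)$. For $\nu_m$ both are $O(1/\rho)$. By the exponential martingale inequality, the bounds $|\lambda_j-\ii\rho|\le\rho\eps$, $|\beta_m|\le\rho\eps$ and $|\nu_m|\le\eps$ hold for all $z$ on an overwhelming event. On that event the stopping never occurs. Then \eqref{e:balance} gives $|\theta_m-\theta_{m-1}|\le\eps$, and every collision has $|h|\le\eps$.

\emph{Step 2: pairs that can meet on a bond.} Divide $[0,1]$ into $J$ equal sections. Within a section, every soliton moves by at most one slot, and so does the position of each rank. At a fixed $z$ the displacements are independent and identically distributed. The number of solitons in a slot is therefore a sum of independent indicators with mean at most $1$. With overwhelming probability it is at most $\Lambda^2$, for every slot and at the start of every section. A soliton that collides on bond $m$ during a section starts that section within two slots of rank $m$. So at most $25\Lambda^4$ pairs collide on a given bond in a given section.

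\emph{Step 3: repeated meetings of a pair.} Condition on amplitude paths that stay in $[\rho/2,2\rho]$, and put $y=(t_j-t_k)/\sqrt\rho$. Then $y'$ has independent Gaussian increments with variance rate in $[2/3,8/3]$. The pair $(y,y')$ is Markov, and its transition density over a distance $u$ is at most $C/u^2$.

Let $s_0$ be the power of two in $[\rho^{-6},2\rho^{-6})$, and consider the dyadic scales $s_0\le s\le1$. With overwhelming probability, $y'$ oscillates by at most $\Lambda\sqrt s$ on every interval $[g,g+2s]\cap[0,1]$ with $g\in s\mathbb Z$. Call a grid point $g\in[0,1]$ \emph{critical} at scale $s$ if
\[
|y'(g)|\le\Lambda\sqrt s\qquad\text{and}\qquad|y(g)|\le\Lambda s^{3/2}.
\]
If $y$ has zeros $z<z'\le z+s$, Rolle's theorem shows that $s\lfloor z/s\rfloor$ is critical.

Given the state at one grid point, the grid point $l$ steps later is critical with probability at most $C\Lambda^2/l^2$. The expected number of later critical points is thus at most $C\Lambda^2$, from any state. Markov's inequality, iterated $\lceil\Lambda^2\rceil$ times with the strong Markov property, shows that with overwhelming probability there are at most $C\Lambda^4$ critical points at each scale. Each accounts for at most two gaps between consecutive zeros with length in $(s/2,s]$. There are $O(\Lambda)$ scales, so at most $C\Lambda^5$ gaps are longer than $s_0$.

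A shorter gap requires a critical point at scale $s_0$. We have $|y(0)|\ge1/(\Gamma\sqrt\rho)\ge1/\rho$ and $|y'|\le\Lambda$, so no $g\le\rho^{-2}$ is critical at that scale. The probability that a later one is critical is at most
\[
\sum_{g>\rho^{-2}}C\Lambda^2s_0^2/g^2\le C\Lambda^2\rho^{-4}.
\]
There are at most $\rho^{3/2}$ pairs. Outside an event of probability $O(\rho^{-2})$, every pair therefore meets at most $C\Lambda^5$ times.

\emph{Step 4.} By the three steps, on every bond
\begin{equation}\label{e:section}
\sum_{\text{collisions in one section}}|h|\le C\eps\Lambda^9 .
\end{equation}
The sum over all $J$ sections is at most $C(1+\Gamma)\Lambda^{11}\le\ell$.

\section{Proof of Lemma~\ref{l:track}}\label{a:track}

We first work on an interval $[0,z]$ on which $\|w\|_\infty\le c_0/(2L)$. Subscripts $-$ and $+$ denote values before and after a collision. In coordinates, the second formula in \eqref{e:coll} is
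\[
w_R'=\frac{w_R+h_Rgw_L}{1+h_Rg},\qquad g=\frac{1+|w_R|^2}{1+w_R^\dagger w_L}.
\]
The first is the same with $L$ and $R$ exchanged and $-\bar h_L$ in place of $h_R$. By \eqref{e:good}, $|h|\le\eps$ and both $h_L$ and $h_R$ equal $h(1+O(\eps))$. The process $u=w-\nu$ is constant between collisions and is within $\eps$ of $w$. A collision of strength $h$ on bond $b$ therefore gives
\begin{equation}\label{e:jump}
u_+-u_-=X_{h\mathbf 1_b}(u_-)+O(\eps|h|),
\end{equation}
where $\mathbf 1_b$ is the indicator sequence of $b$, and the error is confined to the sites $b$ and $b+1$.

Fix $m$. Define $\xi_k=\theta_k-\theta_m$ for $|k-m|\le\ell^2$, and $\xi_k=0$ otherwise. Then $\|\xi\|_\infty\le\ell^2\eps$. We remove the differences between the bonds by setting
\[
v=u-X_\xi(u),\qquad\text{so that}\qquad v(0)=w(0),\quad\|v-w\|_\infty\le C\ell^2\eps .
\]
Let $\alpha$ be the jump of $\theta_m$, which is $h$ if $b=m$ and $0$ otherwise. The difference $X_{\xi_+}(u_+)-X_{\xi_+}(u_-)$ is $O(\ell^2\eps|h|)$ and is confined to four sites around $b$. Hence \eqref{e:jump} gives
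\[
v_+-v_-=X_\alpha(u_-)+X_\zeta(u_-)+O(\ell^2\eps|h|),\qquad\zeta=h\mathbf 1_b-(\xi_+-\xi_-)-\alpha,
\]
with the error confined to those four sites. By construction, $\zeta_k=0$ for $|k-m|\le\ell^2$, and $\zeta_k=h\mathbf 1_b(k)-\alpha$ elsewhere. Moreover, at every site,
\[
X_\alpha(u_-)=\Phi_\alpha v_--v_-+O(\ell^2\eps|\alpha|).
\]
Combining these facts,
\[
\|v_+-\Phi_\alpha v_-\|_m\le C|h|\,e^{-|b-m|/(2L)}\big(\ell^2\eps+\mathbf 1_{\{|b-m|>\ell^2\}}\big)+C|\alpha|\sqrt L\,\big(\ell^2\eps+e^{-\ell^2/(2L)}\big).
\]
The sum of $|h|$ on each bond is at most $\ell$. Also $L\le\ell$ and $e^{-\ell/2}\le\eps$. The sum of the right-hand side over all collisions is therefore at most $C\ell^4\eps$.

The sequences $v_\pm$ and $\Phi_\alpha v_-$ have supremum norm at most $c_0/L$. By Lemma~\ref{l:flow},
\[
\|\Phi_{-\theta_{m,+}}v_+-\Phi_{-\theta_{m,-}}v_-\|_m=\|\Phi_{-\theta_{m,+}}v_+-\Phi_{-\theta_{m,+}}\Phi_\alpha v_-\|_m\le C\|v_+-\Phi_\alpha v_-\|_m .
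\]
Summing over collisions and replacing $v(z)$ by $w(z)$ gives $\|\Phi_{-\theta_m(z)}w(z)-w(0)\|_m\le C\ell^4\eps$. Both of these sequences can be flowed by $\theta_m(z)$ within the range covered in Appendix~\ref{a:flow}. This gives $\|w(z)-\Phi_{\theta_m(z)}w(0)\|_m\le C\ell^4\eps$ as well.

It remains to show that we may take $z=1$. For every $m$, the last bound and Lemma~\ref{l:flow} give
\[
|w_m(z)|\le Cc_1/L+C\ell^4\eps\le c_0/(8L),
\]
provided $c_1$ is small and $\rho$ is large. The process $w$ is continuous apart from jumps of size $O(\eps)$. At the first distance where $\|w\|_\infty\ge c_0/(4L)$, it would still be at most $c_0/(2L)$, and the last display would be contradicted. So there is no such distance.

\section{Proof of Lemma~\ref{l:theta}}\label{a:theta}

Work on the event constructed in Appendix~\ref{a:good}. By \eqref{e:section}, it is enough to treat the end points $z>0$ of the sections. Fix such a $z$ and $1\le m<K_0$. Summing \eqref{e:balance},
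\begin{equation}\label{e:sum}
2\ii\rho\,\theta_m=\sum_{k\le m}\beta_k-\sum_{k\le m}(\lambda_{(k)}-\ii\rho).
\end{equation}
Different ranks hold different solitons. The first sum, stopped as before, therefore has drift $O(K_0)$ and quadratic variation $O(K_0\rho)$. It is $O(\Lambda\rho^{7/8})$ with overwhelming probability.

Let $(\lambda,d)$ be the eigenvalue and displacement of a single soliton at distance $z$. For a threshold $x$, put
\[
k(d)=\#\{1\le j\le K_0:\ j/\Gamma+d\le x\}.
\]
Since $d$ has a continuous law, we can choose $x$ with $\E k(d)=m$. The set $S=\{j:t_j(z)\le x\}$ consists of the $|S|$ leftmost solitons, and $\E|S|=m$. By Hoeffding's inequality, $\big||S|-m\big|\le\Lambda\sqrt{K_0}$ with overwhelming probability. Replacing the second sum in \eqref{e:sum} by $\sum_{j\in S}(\lambda_j-\ii\rho)$ then changes it by $O(\Lambda^2\rho^{7/8})$.

The new sum has independent terms $(\lambda_j-\ii\rho)\mathbf 1_{\{j\in S\}}$. Truncating them at modulus $\rho\eps$ changes its mean by $o(1)$. A second use of Hoeffding's inequality gives, with overwhelming probability,
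\[
2\ii\rho\,\theta_m=-\E[(\lambda-\ii\rho)k(d)]+O(\Lambda^2\rho^{7/8})=-\E[(\lambda-\ii\rho)(k(d)-k(0))]+O(\Lambda^2\rho^{7/8}),
\]
where we used $\E(\lambda-\ii\rho)=\ii nz$. Now $|k(d)-k(0)|\le\Gamma|d|+1$, and both $\lambda-\ii\rho$ and $d$ have mean square $O(\rho)$. Hence $|\theta_m|\le C(1+\Gamma)$.

Finally let $z=1$ and $\rho^{2/3}\le m\le K_0-\rho^{2/3}$. Constants may now depend on $\Gamma$. We have $|k(0)-m|=O(\sqrt\rho)$, and $\Gamma|d|\le J=o(\rho^{2/3})$ with overwhelming probability. On that event the ends of the packet play no role, and $k(d)-k(0)=-\Gamma d+O(1)$. By symmetry $\E[(a-\rho)d]=0$, while
\[
\E[\omega(1)d]=\int_0^1\E\,\omega(z)^2\,dz=\rho/3+O(1).
\]
Thus $2\ii\rho\,\theta_m(1)=\Gamma\rho/3+O(\Lambda^2\rho^{7/8})$, which gives \eqref{e:theta}. A union bound over $m$ and the end points of the sections completes the proof.

\end{document}
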